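# On Dimension-free Tail Inequalities for the Margulis Sampler: UMD Norms Suffice, Uniformly Convex Norms Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random walk on an expander graph replaces independent samples at the cost of a constant number of random bits per step. We ask for which matrix norms this replacement loses no factor depending on the dimension. We study the oldest explicit expanders, those of Margulis and of Gabber and Galil, and prove two results: 1) for every UMD norm, the walk satisfies a dimension-free tail inequality of the same order as independent sampling; and 2) there is a uniformly convex and uniformly smooth norm for which walks of every fixed length fail with probability tending to one. Thus the Margulis graphs are expanders with respect to all UMD spaces, but they are not super-expanders. In matrix approximation, this gives randomness-efficient estimators and shows their limits. In metric geometry, it gives a sequence of bounded-degree Cayley graphs that embeds coarsely into a uniformly convex space and into no UMD space.

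**Index Terms:** Random matrix, tail inequality, dimension-free, expander walk, Margulis graph, UMD space, super-expander.

## I. Introduction

Tail inequalities for sums of random matrices are usually proved for independent summands. Independence is expensive, and several applications need a substitute for it:

- In theoretical computer science, averages along an expander walk estimate a mean with few random bits [1].
- In quantum information, covering arguments rest on matrix tail bounds [2], and walks reduce the randomness that they need [3].
- In matrix approximation, a large sum of matrices is replaced by a short sample of its terms, and the application dictates the norm in which the error is measured [4].

Zhang, Hsieh and Tao [5] sought tail inequalities that hold for arbitrary matrix norms, contain no dimensional factor, and extend to expander walks. Their master inequality uses the triangle inequality at its first step and so cannot detect cancellation. The question behind their work remains: for which norms does a walk sample as well as independent draws?

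Let $v_1,\dots,v_K$ be a stationary walk on an expander, and let $f$ have mean zero and norm at most one. For the spectral norm on $d\times d$ Hermitian matrices, Garg, Lee, Song and Srivastava [3] proved
$$\mathbb P\Big\{\Big\|\frac1K\sum_{k=1}^K f(v_k)\Big\|>t\Big\}\le 2d\,e^{-cKt^2}.$$
Naor, Rao and Regev [6] obtained dimension-free bounds for Hilbert spaces and for $L_p$, $p\ge2$. In their Remark 5 they asked what such bounds require of a Banach space. Two general routes are known, and each has a limitation:

(i) Interpolation transfers the scalar spectral gap of any expander to subquotients of $\theta$-Hilbertian spaces [7]. It needs this special structure of the norm.

(ii) *Super-expanders* have a spectral gap in every uniformly convex space. They come from higher-rank groups [8], [9], [10] or from an iterated zigzag construction [11]. These methods do not reach the classical graphs of Margulis [12] and Gabber and Galil [13].

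To our knowledge, it was not known whether these classical graphs are super-expanders. The closest work on the negative side is [14], which uses expanders of large girth to construct a superreflexive space whose unit sphere does not embed uniformly into Hilbert space. The Margulis graphs are of a different kind. They have bounded girth, and their expansion comes from the relative property (T) of $\mathbb Z^2\rtimes SL_2(\mathbb Z)$.

### A. Overview of Main Results

(i) The Margulis graphs satisfy a Poincaré inequality in every UMD space. The constant is polynomial in the norm of the Hilbert transform (Theorem 1).

(ii) For every UMD norm of type $p$, the walk has the tail $3\exp(-cKt^{p/(p-1)})$. This bound depends on neither the matrix dimension nor the size of the graph (Theorem 2).

(iii) Both statements fail for a norm that is uniformly convex and uniformly smooth (Theorem 3).

Section II fixes the notation, and Section III states the main results. Sections IV and V give applications in matrix approximation and metric geometry. Section VI concludes, and the proofs are collected in the appendix.

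## II. Preliminaries and Notations

### A. Norms

Banach spaces are complex. A real space may be replaced by its complexification. For a function on a probability space, $\|f\|_2=(\mathbb E\|f\|^2)^{1/2}$. The usual norms on $\mathbb C^V$ are written $|\cdot|_1$ and $|\cdot|_2$, and $\varepsilon_i$ are independent random signs.

Let $\mathbb T=\mathbb R/\mathbb Z$. Denote by $\hbar(X)\ge1$ the norm of the Fourier multiplier $\operatorname{sgn}(m)$ on $L_2(\mathbb T;X)$. Up to a unimodular factor, this operator is principal-value convolution with $\cot\pi\theta$. By the theorems of Burkholder and Bourgain, $X$ is a *UMD space* exactly when $\hbar(X)<\infty$. Fubini's theorem gives $\hbar(L_2(X))=\hbar(X)$.

For $1<p\le2$, the space $X$ has *type* $p$ if $\|\sum\varepsilon_ix_i\|_2\le T_p(\sum\|x_i\|^p)^{1/p}$. It has *martingale type* $p$ if
$$\mathbb E\Big\|\sum_k d_k\Big\|^p\le D^p\sum_k\mathbb E\|d_k\|^p \tag{1}$$
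for all martingale differences. We put $p'=p/(p-1)$.

We use the following standard facts; see [15], [16] for the first three and [17] for the last.

**(F1)** A UMD space is superreflexive. If it has type $p$, then it has martingale type $p$.

**(F2)** A superreflexive space has martingale type $p$ for some $p>1$ (Pisier). It has an equivalent norm that is uniformly convex and uniformly smooth (Enflo, Asplund). If $X$ is uniformly convex, then so are the spaces $L_2(\mu;X)$, with a common modulus (Day).

**(F3)** If $X$ is not superreflexive, then for every $N$ there are vectors $x_1,\dots,x_N$ and functionals $\psi_1,\dots,\psi_N$ of norm at most one such that $\operatorname{Re}\psi_i(x_j)$ equals $1/2$ for $i\le j$ and $0$ for $i>j$ (James).

**(F4)** For finite-dimensional couples, an operator with endpoint norms $a_0,a_1$ has norm at most $\sqrt{a_0a_1}$ between the complex interpolation spaces $[\cdot,\cdot]_{1/2}$. Over a finite measure space, $[L_\infty(Y_0),L_2(Y_1)]_{1/2}=L_4([Y_0,Y_1]_{1/2})$ isometrically.

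### B. Margulis Graphs

Let $\Gamma=\mathbb Z^2\rtimes SL_2(\mathbb Z)$. Its element $\gamma=(b,g)$ acts on $V_n=(\mathbb Z/n\mathbb Z)^2$ by $v\mapsto gv+b$. Put
$$\mathbf A=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad \mathbf B=\begin{pmatrix}1&0\\2&1\end{pmatrix}.$$
Fix a finite symmetric set $\Sigma\subset\Gamma$ that contains the identity. Assume that the group it generates contains $\mathbb Z^2$, $\mathbf A$ and $\mathbf B$.

The *Margulis graph* on $V_n$ joins $v$ to $sv$ for $s\in\Sigma$. This covers the lazy versions of the graphs of both [12] and [13].

The *Margulis sampler* chooses $v_0$ uniformly and sets $v_k=s_kv_{k-1}$, with independent uniform $s_k\in\Sigma$. It produces $K$ samples from $2\log_2n+O(K)$ random bits.

## III. Main Results

### A. Dimension-free Tail Inequalities for UMD Norms

Let $\rho$ be an isometric representation of $SL_2(\mathbb Z)$ on $X$. For $f:V_n\to X$ and $\gamma=(b,g)$, put $(\gamma f)(v)=\rho(g)f(\gamma^{-1}v)$. For sampling we take $\rho$ to be trivial. The general case is used in Section V.

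**Theorem 1.** *If $X$ is a UMD space and $f:V_n\to X$ has mean zero, then*
$$\|f\|_2\le C_\Sigma\,\hbar(X)^7\max_{s\in\Sigma}\|sf-f\|_2 . \tag{2}$$

The classical proofs of expansion split the frequencies into cones and use orthogonality [13]. We keep the cones and replace orthogonality by their ordering. An almost invariant function would make a large triangular sign matrix factor through $L_2(X)$, and the Hilbert transform forbids this. The use of the Hilbert kernel against triangular matrices goes back to Kwapień and Pełczyński [18].

**Theorem 2.** *Let $X$ be a UMD space of type $p\in(1,2]$. There is $c>0$, depending only on $\Sigma$, $\hbar(X)$, $p$ and $T_p$, with the following property. For all $n,K\ge1$, all $t>0$, and every $f:V_n\to X$ with mean zero and $\max_v\|f(v)\|\le1$,*
$$\mathbb P\Big\{\Big\|\frac1K\sum_{k=1}^Kf(v_k)\Big\|>t\Big\}\le3\exp\big(-cKt^{p'}\big). \tag{3}$$

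Compared with [3] and [6], this inequality has the following features.

1. It assumes no unitary invariance, lattice structure or interpolation representation of the norm.
2. It is subgaussian when $X$ has type 2.
3. Its exponent cannot be improved. In $\ell_p$, the average of $K$ distinct unit vectors has norm $K^{-1/p'}$, so even independent sampling needs $K\gtrsim t^{-p'}$.

### B. Failure for Uniformly Convex Norms

Independent samples satisfy (3), for some $p>1$, in every uniformly convex space. This follows from (F2) and Lemma 3 in the appendix. The Margulis sampler does not.

**Theorem 3.** *There are a uniformly convex and uniformly smooth Banach space $X$ and a constant $c>0$ with the following property. For all sufficiently large $n$ there is $f_n:V_n\to X$, with mean zero and $\max_v\|f_n(v)\|\le1$, such that*
$$\|f_n\|_2\ge c,\qquad \lim_{n\to\infty}\max_{s\in\Sigma}\|f_n\circ s-f_n\|_2=0, \tag{4}$$
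*and, for every fixed $K$,*
$$\lim_{n\to\infty}\mathbb P\Big\{\Big\|\frac1K\sum_{k=1}^Kf_n(v_k)\Big\|\ge c\Big\}=1. \tag{5}$$
*In particular, the Margulis graphs are not super-expanders.*

The construction has three steps. The first handles the linear part of $\Gamma$, which acts on the 3-regular tree $T$.

**Lemma 1.** *For every $\epsilon>0$ there are an integer $R$ and vectors $(\xi_u)_{u\in T}$ in a Hilbert space such that:*

- *(T1) $1/2\le\|\xi_u\|\le2$ and $\|\xi_u-\xi_v\|\le\epsilon\, d(u,v)$;*
- *(T2) $\langle\xi_u,\xi_v\rangle=0$ whenever $d(u,v)>R$;*
- *(T3) for each automorphism $g$ of $T$, some operator $\pi_g$ of norm at most 3 satisfies $\pi_g\xi_u=\xi_{gu}$ for all $u$.*

The proof uses the analytic family of representations of Pytlik and Szwarc [19]. We keep only finitely many Taylor coefficients, as in Rochberg's derived spaces [20].

The second step glues local Hilbert structures into one norm. It permits errors measured in $\ell_1$, which is what allows us to handle the translations.

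**Proposition 1.** *There are absolute constants $C_0$ and $k_0$ such that, for all $\Lambda\ge1$ and $\delta\in(0,1)$, one can find $S\in\mathbb N$ and $\beta>0$ with the following property.*

*Let $V$ be a finite set. Let $|\cdot|_H$ be a Hilbert norm on $\mathbb C^V$ with $2^{-1/2}|x|_2\le|x|_H\le|x|_1$. Suppose that each $W\subset V$ with $|W|\le S$ carries a Hilbert seminorm $N_W$ on $\mathbb C^W$. Suppose also that, for $W\subset W'$ and $y\in\mathbb C^W$,*
$$N_W(y)\le\Lambda|y|_H+\beta|y|_1, \tag{G1}$$
$$N_W(y)\le3N_{W'}(y)+\beta|y|_1,\qquad N_{W'}(y)\le3N_W(y)+\beta|y|_1. \tag{G2}$$
*Then there is a norm $\|\cdot\|$ on $\mathbb C^V$ such that:*

- *(a) $C_0^{-1}N_W(y)\le\|y\|\le9(N_W(y)+\delta|y|_1)$ for $|W|\le2$ and $y\in\mathbb C^W$;*
- *(b) $\|x\|\le3\Lambda(|x|_H|x|_1)^{1/2}$ for all $x$;*
- *(c) every dyadic martingale $Z_0,\dots,Z_{k_0}$ satisfies*
$$\sum_{i=1}^{k_0}\mathbb E\|Z_i-Z_{i-1}\|^4\le\frac{k_0}{512}\,\mathbb E\|Z_{k_0}\|^4.$$

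The essential point is that (c) does not depend on $\Lambda$ or $\delta$. The norm resembles a twisted sum [21]. The convexification in its proof follows Kalton's theorem that type greater than one implies local convexity [22].

The third step combines these two results. It uses a positive definite function on $\mathbb Z^2$ that is spread over many dyadic scales. A fixed linear map changes such a function very little in the supremum norm.

**Proposition 2.** *There are a uniformly convex and uniformly smooth space $X$ and $c_0>0$ with the following property. For each $\epsilon>0$ there are finite sets $\mathcal D\subset\Gamma$ and $\mathcal F\subset\Gamma\setminus\{1\}$ and a constant $C_\epsilon$ for which the following holds.*

*Let $\Gamma$ act on a finite set $V$. Let $V^\circ$ be the set of points fixed by no element of $\mathcal F$, and assume that it is nonempty. Then there are linearly independent vectors $(e_v)_{v\in V^\circ}$ in $X$ such that, for points of $V^\circ$:*

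- *(i) $c_0\le\|e_v\|\le1$;*
- *(ii) $\|e_{sv}-e_v\|\le\epsilon$ for $s\in\Sigma$;*
- *(iii) $\|e_u-e_v\|\ge c_0$ whenever $u\notin\mathcal Dv$;*
- *(iv) the average $\bar e$ of the vectors $e_v$ satisfies $\|\bar e\|\le C_\epsilon|V^\circ|^{-1/4}$.*

**Remark 1.** Dimension two is the borderline case. For $m\ge3$, Oppenheim [9] proved that an isometric representation of $SL_m(\mathbb Z)$ on a uniformly convex space has a nonzero invariant vector whenever it has almost invariant vectors. Apply this to the mean-zero functions in $L_2(\mathbb T^m;X)$ and discretize as in Appendix A. It follows that the graphs defined on $(\mathbb Z/n\mathbb Z)^m$ by generators of $\mathbb Z^m\rtimes SL_m(\mathbb Z)$ are super-expanders.

## IV. Applications in Matrix Approximation via Random Sampling

Suppose that a target matrix is given as an average $\mathbf M=n^{-2}\sum_{v\in V_n}\mathbf M_v$. We estimate it by $\widehat{\mathbf M}_K=K^{-1}\sum_{k=1}^K\mathbf M_{v_k}$. Applying Theorem 2 to $(\mathbf M_v-\mathbf M)/2$ gives the following.

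**Corollary 1.** *Suppose that $\|\mathbf M_v\|\le1$ in a UMD norm of type $p$. Then $\|\widehat{\mathbf M}_K-\mathbf M\|\le t$ with probability at least $1-\delta$ as soon as*
$$K\ge Ct^{-p'}\log(3/\delta).$$
*The constant $C$ depends only on $\Sigma$, $\hbar$, $p$ and $T_p$.*

**Remark 2.** The moduli of convexity and smoothness cannot replace $\hbar$ here, and the obstruction is entrywise sampling. Identify $\mathbb C^{V_n}$ with the $n\times n$ matrices and the vectors $e_v$ of Proposition 2 with matrix units. Take $\mathbf M_v=e_v$ on $V_n^\circ$ and $\mathbf M_v=0$ elsewhere. A bounded number of independent entries approximates $\mathbf M$ to any fixed accuracy. By the proof of Theorem 3, no bounded number of entries taken along the walk does so.

## V. Applications in Metric Geometry

A sequence of graphs *embeds coarsely* into $X$ if there are 1-Lipschitz maps $F_n$ into $X$ and a nondecreasing unbounded function $\omega$ such that $\|F_n(u)-F_n(v)\|\ge\omega(d(u,v))$.

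Assume now that $\Sigma$ generates $\Gamma$. Let $G_n$ be the Cayley graph of $(\mathbb Z/n\mathbb Z)^2\rtimes SL_2(\mathbb Z/n\mathbb Z)$, with edges $x\sim sx$ for $s\in\Sigma$.

**Theorem 4.** *The sequence $(G_n)$ embeds coarsely into a uniformly convex Banach space, and it embeds coarsely into no UMD space. Moreover, $\mathbb Z^2\rtimes SL_2(\mathbb Z)$ has a proper affine isometric action on a uniformly convex space.*

Linear examples of superreflexive spaces without UMD are classical; see [16]. Theorem 4 shows that one sequence of bounded-degree graphs already separates the two classes at large scales. It also shows that the relative property (T) behind Margulis's construction does not extend to uniformly convex spaces.

## VI. Conclusion

The Margulis sampler attains the dimension-free rate of independent sampling for every UMD norm. For some uniformly convex norm, it satisfies no dimension-free law of large numbers at all.

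We have not characterized all the norms for which the sampler works. The exponent 7 in (2) is not optimized. The counterexample is qualitative, and we do not claim that it has type 2.

## Appendix

### A. Proof of Theorem 1

Write $\hbar=\hbar(X)$ and $Y=L_2(\mathbb T^2;X)$. For $g\in SL_2(\mathbb Z)$, put $U_gF=\rho(g)F\circ g^{-1}$. We shall prove that every $F\in Y$ with mean zero and $\|F\|=1$ satisfies
$$\epsilon:=\max\{\|U_{\mathbf A}F-F\|,\|U_{\mathbf B}F-F\|\}\ge\frac1{800\,\hbar^7}. \tag{6}$$

*Step 1: (6) implies (2).* Given $f$, set $F(x)=f(\lfloor nx\rfloor)$. Then $F$ has mean zero and $\|F\|=\|f\|_2$. Write $nx=v+r$ with $r\in[0,1)^2$. We have $\lfloor ng^{-1}x\rfloor=g^{-1}v+\lfloor g^{-1}r\rfloor$. Hence $(U_gF)(x)=(\gamma_rf)(v)$, where $\gamma_r$ is the product of $g$ and a translation from a fixed finite set. For $g\in\{\mathbf A,\mathbf B\}$, each $\gamma_r$ is a word of bounded length in $\Sigma$. Therefore $\|U_gF-F\|\le C_\Sigma\max_s\|sf-f\|_2$.

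*Step 2: cones.* For a primitive $a\in\mathbb Z^2$, let $H_a$ be the multiplier on $Y$ with symbol $\operatorname{sgn}(a\cdot m)$. A change of variables gives $\|H_a\|\le\hbar$ and $H_{ga}U_g=U_gH_a$. Put $a_1=(1,0)$ and $a_2=(0,1)$, and let $\Delta=H_{a_2}-H_{a_1}$.

The matrices $\mathbf A$ and $\mathbf B$ map the closed first quadrant $\mathcal Q$ onto two subcones that meet only at the origin. Hence the $N=2^k$ words of length $k$ in $\mathbf A,\mathbf B$ give cones $w\mathcal Q$ that pairwise meet only at the origin. List these words as $w_1,\dots,w_N$ in the angular order of their cones.

Put $\Delta_i=H_{w_ia_2}-H_{w_ia_1}$. Since $\Delta_iU_{w_i}=U_{w_i}\Delta$ and $\|U_{w_i}F-F\|\le k\epsilon$,
$$\|\Delta F\|\le\|\Delta_iF\|+2\hbar k\epsilon. \tag{7}$$

Suppose that the symbol of $\Delta_i$ is nonzero at $m$. Then the form $a\mapsto a\cdot m$ vanishes on a ray of $w_i\mathcal Q$. It has opposite signs on the parts of $\mathcal Q$ on the two sides of this ray. Thus, for $j,l\ne i$,
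$$\Delta_iH_{w_la_1}H_{w_ja_1}=\operatorname{sgn}(i-l)\operatorname{sgn}(i-j)\,\Delta_i.$$

Put $x_j=H_{w_ja_1}F$. For each $i$, choose $l\ne i$. Let $\psi_i\in Y^*$ be the composition of $\operatorname{sgn}(i-l)\Delta_iH_{w_la_1}$ with a norming functional of $\Delta_iF$. Then
$$\|x_j\|\le\hbar,\qquad\|\psi_i\|\le2\hbar^2,\qquad\psi_i(x_j)=\operatorname{sgn}(i-j)\|\Delta_iF\|\quad(j\ne i).$$

*Step 3: the Hilbert transform.* Let $I_j=[\frac{j-1}{4N},\frac j{4N})\subset\mathbb T$. Put $x=\sum_j1_{I_j}x_j$ and $\psi=\sum_i1_{I_i}\psi_i$. Pair $\psi$ with the Hilbert transform of $x$. Since $\hbar(Y)=\hbar$, the result has modulus at most $\hbar\|\psi\|_2\|x\|_2\le\hbar^4/2$.

The diagonal terms of this pairing vanish by antisymmetry, and all other terms are nonnegative. Since $|\cot\pi u|\ge1/(4|u|)$ for $|u|\le1/4$, the pairing is at least
$$\sum_{i}\sum_{j\ne i}\frac{\|\Delta_iF\|}{32N|i-j|}\ge\frac{\ln N}{32}\min_i\|\Delta_iF\|.$$
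Together with (7), this gives
$$\|(H_{a_2}-H_{a_1})F\|\le\eta:=24\hbar^4/k+2\hbar k\epsilon .$$

The same argument applies to $\mathbf A^{-1},\mathbf B^{-1}$ and the quadrant spanned by $a_2$ and $-a_1$. It gives $\|(H_{a_2}+H_{a_1})F\|\le\eta$. So both $\|H_{a_1}F\|$ and $\|H_{a_2}F\|$ are at most $\eta$.

Because $F$ has mean zero, $F=H_{a_1}^2F+(I-H_{a_1}^2)H_{a_2}^2F$. The operator $I-H_{a_1}^2$ is a conditional expectation, so $1\le2\hbar\eta$. Taking $k=\lceil96\hbar^5\rceil$ yields (6). ∎

### B. Proof of Theorem 2

Let $Pf(v)=|\Sigma|^{-1}\sum_sf(sv)$. We need two lemmas of a standard kind.

**Lemma 2.** *Suppose that $P$ has norm at most $\lambda<1$ on mean-zero scalar functions. Then, for $g:V_n\to[0,1]$ and $u>0$,*
$$\mathbb P\Big\{\sum_{k=1}^Kg(v_k)>C_\lambda(K\,\mathbb Eg+u)\Big\}\le e^{-u}.$$

*Proof.* Define $\theta$ by $2(e^{2\theta}-1)=1-\lambda^2$. Write a unit vector as $h=a+h_0$, with $a$ constant and $\mathbb Eh_0=0$. Then
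$$\|e^{\theta g}Ph\|_2^2\le|a|^2+\lambda^2\|h_0\|_2^2+2(e^{2\theta}-1)\big(|a|^2\mathbb Eg+\|h_0\|_2^2\big)\le1+\mathbb Eg.$$
Hence $\mathbb Ee^{\theta\sum g(v_k)}=\langle1,(e^{\theta g}P)^K1\rangle\le e^{K\mathbb Eg}$. Markov's inequality finishes the proof. ∎

**Lemma 3.** *Assume (1). Let $Z=\sum_{k\le K}d_k$ be a sum of martingale differences with $\|d_k\|\le2$, and put $\langle Z\rangle=\sum_k\mathbb E_{k-1}\|d_k\|^p$. For $u\ge1$ and $w>0$,*
$$\mathbb P\big\{\|Z\|>C_D(u^{1/p'}w^{1/p}+u),\ \langle Z\rangle\le w\big\}\le e^{-u}.$$

*Proof.* Put $m=\lceil u\rceil$ and $a=D(16w/m)^{1/p}$. Divide the path into excursions. Each ends when the martingale has first moved by more than $a$ from its starting point. Call a completed excursion *short* if it contributes at most $w/m$ to $\langle Z\rangle$.

Stop an excursion at its end, or just before its contribution exceeds $w/m$. By (1) and Markov's inequality, its conditional probability of being short is at most $1/16$.

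If $\|Z\|>2m(a+2)$, then at least $2m$ excursions are completed. If also $\langle Z\rangle\le w$, then at least $m$ of the first $2m$ are short. This has probability at most $\binom{2m}m16^{-m}\le e^{-u}$. ∎

We now prove the theorem. By (F1) and (F2), we may assume that $X$ is uniformly convex and satisfies (1).

Let $h$ have mean zero and $\|h\|_2=1$. Theorem 1 gives $s\in\Sigma$ for which $\|h\circ s-h\|_2$ is bounded below. Uniform convexity then bounds $\|h+h\circ s\|_2$ away from 2. Since $1\in\Sigma$, we obtain $\|Ph\|_2\le\lambda$ for some $\lambda<1$ independent of $n$. The same bound holds for scalar functions.

Put $f_j=P^jf$, so that $\|f_j\|\le1$ and $\mathbb E\|f_j\|\le\lambda^j$. Define the martingale sums
$$Z^{(j)}=\sum_{k=1}^K\big(f_j(v_k)-f_{j+1}(v_{k-1})\big).$$
Telescoping gives, for every $J$,
$$\Big\|\sum_{k=1}^Kf(v_k)\Big\|\le\sum_{j<J}\big(\|Z^{(j)}\|+2\big)+\sum_{k=1}^K\|f_J(v_k)\|. \tag{8}$$
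Moreover, $\langle Z^{(j)}\rangle\le4\sum_k(P\|f_j\|)(v_{k-1})$.

Fix $1\le u\le K$ and put $u_j=u+j+2$. By Lemmas 2 and 3, outside an event of probability $2e^{-u_j}$,
$$\|Z^{(j)}\|\le C\big(u_j^{1/p'}(K\lambda^j)^{1/p}+u_j\big).$$

Let $J$ be the least integer with $\lambda^J\le u/K$. By Lemma 2, the last sum in (8) is at most $Cu$ outside an event of probability $e^{-u-1}$. The exceptional probabilities add up to at most $e^{-u}$. On the remaining event, (8) is at most
$$C\big(u^{1/p'}K^{1/p}+u\log^2(eK/u)\big)\le C'u^{1/p'}K^{1/p}.$$
We may assume $C'\ge1$. Taking $u=K(t/C')^{p'}$ proves (3), since the cases $u<1$ and $u>K$ are trivial.

Finally, bounds on $\hbar$ and $T_p$ pass to $\ell_2$-sums. If the best constant $c$ tended to zero along a sequence of spaces with common bounds, their $\ell_2$-sum would violate (3). This gives the stated dependence of $c$. ∎

### C. Proof of Lemma 1

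Fix an end of $T$, and let $\sigma u$ be the neighbour of $u$ in its direction. On the convex domain $\Omega=\{z:|\operatorname{Im}z|<1-|z|\}$, define the $\ell_2(T)$-valued holomorphic functions
$$\Xi_u(z)=\sqrt{1-z^2}\,\sum_{j\ge0}z^j\,\delta_{\sigma^ju}.$$
On $\Omega$ we have $\|\Xi_u(z)\|^2=|1-z^2|/(1-|z|^2)\in[1,2]$. The identity $\Xi_u-\Xi_{\sigma u}=\sqrt{1-z^2}\,\delta_u-(1-z)\Xi_{\sigma u}$ gives
$$\|\Xi_u(z)-\Xi_{\sigma u}(z)\|\le4|1-z|^{1/2}. \tag{9}$$

Let $\Xi'_u$ be defined in the same way from another end. Let $\mathcal L$ be the line joining the two ends, and let $\mathsf S$ be the shift induced by $\sigma$ on $\ell_2(\mathcal L)$. The functions $\Xi_u$ and $\Xi'_u$ agree off $\mathcal L$. On $\mathcal L$ they equal the same multiple of $(1-z\mathsf S)^{-1}\delta_w$ and of $(1-z\mathsf S^{-1})^{-1}\delta_w$, where $w$ is the point of $\mathcal L$ nearest to $u$. Hence $\Xi_u(z)=U(z)\Xi'_u(z)$ for all $u$, where
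$$U(z)=I\oplus(1-z\mathsf S)^{-1}(1-z\mathsf S^{-1}).$$
By the spectral theorem,
$$\|U(z)\|\le1+\frac{2|\operatorname{Im}z|}{1-|z|}\le3.$$
An automorphism $g$ of $T$ carries $\Xi_u$ to $\Xi'_{gu}$, where $\Xi'$ corresponds to the image of the chosen end. So there is a holomorphic operator function $U_g(z)$, of norm at most 3, with $U_g\Xi_u=\Xi_{gu}$ for all $u$.

Choose a probability measure $\mu$ on $\Omega$ with a continuous positive density and with $\int|1-z|\,d\mu\le\epsilon^2/16$. Let $\mathcal B$ be the Hilbert space of holomorphic functions in $L_2(\mu)$. Let $\mathcal B_r$ be the closed subspace of functions vanishing to order $r$ at 0. Define $\xi_u$ as the image of $\Xi_u$ in $(\mathcal B/\mathcal B_r)\otimes\ell_2(T)$.

The norm $\|\xi_u\|$ does not depend on $u$. Since $\bigcap_r\mathcal B_r=\{0\}$, it increases to $\|\Xi_u\|\in[1,\sqrt2]$ as $r\to\infty$. Together with (9), this gives (T1) for large $r$.

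The vector $\xi_u$ involves only the coordinates $\sigma^ju$ with $j<r$. This gives (T2) with $R=2r$.

Multiplication by $U_g(z)$ preserves vanishing to order $r$. It therefore descends to the quotient, which gives (T3). ∎

### D. Proof of Proposition 1

*Step 1: an auxiliary norm.* Let $|\cdot|_*$ be the norm of $[\ell_1(V),H]_{1/2}$. Then
$$|x|_H\le|x|_*\le(|x|_H|x|_1)^{1/2}.$$
Apply (F4) to the maps $(u,v)\mapsto(\frac{u+v}2,\frac{u-v}2)$ and $(x_i)\mapsto\sum\varepsilon_ix_i$. We obtain
$$|x|_*^4+|h|_*^4\le\tfrac12\big(|x+h|_*^4+|x-h|_*^4\big),\qquad\mathbb E\Big|\sum_{i\le j}\varepsilon_ix_i\Big|_*^4\le j^2\sum_{i\le j}|x_i|_*^4. \tag{10}$$
Both inequalities also hold for every Hilbert seminorm.

For $s>0$, apply (F4) to the identity map into the norm $\inf_{x=a+b}(|a|_H+s^2|b|_1)$. This gives a decomposition $x=a+b$ with $|a|_H\le s|x|_*$ and $|b|_1\le|x|_*/s$.

We sparsify $b$ by Maurey's empirical method. Choose a coordinate $v$ with probability $|b_v|/|b|_1$, and output $|b|_1\operatorname{sgn}(b_v)\delta_v$. The average of $\lceil s^{-4}\rceil$ independent outputs has mean square $H$-distance at most $s^4|b|_1^2$ from $b$. Hence some $y$ satisfies
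$$|\operatorname{supp}y|\le\lceil s^{-4}\rceil,\qquad|y|_1\le|x|_*/s,\qquad|x-y|_H\le2s|x|_*. \tag{11}$$

*Step 2: a quasi-norm.* Let $\kappa\ge2$ be an absolute integer, to be fixed in Step 3. Put
$$\tau=\frac\delta{4\Lambda},\quad s=\frac\tau{2\kappa},\quad L=\frac\kappa s,\quad m=\kappa\lceil s^{-4}\rceil,\quad S=2m,\quad\beta=\frac\delta{4L}.$$
Call $y$ a *head* of $x$ if
$$|\operatorname{supp}y|\le m,\qquad |y|_1\le L|x|_*,\qquad |x-y|_H\le\tau|x|_*.$$

Let $E$ be a subspace of dimension at most $\kappa$. Apply (11) to an Auerbach basis of $(E,|\cdot|_*)$ and extend linearly. This gives a set $W_E$ with $|W_E|\le m$ and a linear map $y_E:E\to\mathbb C^{W_E}$ such that $y_E(x)$ is a head of $x$ for every $x\in E$.

Define the homogeneous function
$$q(x)=\delta|x|_*+\inf\{N_{\operatorname{supp}y}(y):y\text{ is a head of }x\}.$$
By (G1), $q(x)\le3\Lambda|x|_*$.

Let $y,y'$ be heads of $x$, supported in sets $W,W'$ of size at most $m$. Pass to $W\cup W'$ by (G2), and apply (G1) to $y-y'$. This gives
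$$N_W(y)\le9N_{W'}(y')+(6\Lambda\tau+10\beta L)|x|_*=9N_{W'}(y')+4\delta|x|_*.$$
Consequently,
$$\tfrac19q(x)\le N_W(y)+\delta|x|_*\le9q(x). \tag{12}$$

On $E$, consider the norm
$$\nu(x)=\big(N_{W_E}(y_E(x))^4+\delta^4|x|_*^4\big)^{1/4}.$$
It satisfies (10), and $\nu/9\le q\le18\nu$ by (12). Put $C_1=162$. For $j\le\kappa$ we obtain
$$q\Big(\sum_{i\le j}x_i\Big)\le C_1\sum_{i\le j}q(x_i),\qquad\mathbb E\,q\Big(\sum_{i\le j}\varepsilon_ix_i\Big)^4\le C_1^4j^2\sum_{i\le j}q(x_i)^4. \tag{13}$$
A dyadic martingale of length $k$ spans at most $2^k$ dimensions. So, if $2^k\le\kappa$,
$$\sum_{i\le k}\mathbb E\,q(Z_i-Z_{i-1})^4\le C_1^4\,\mathbb E\,q(Z_k)^4. \tag{14}$$

*Step 3: convexification.* Fix the absolute constants
$$j_0=(2C_1)^8,\quad C_2=C_1(C_1+4C_1^4),\quad k_0=512(C_1C_2)^4,\quad\kappa=\max\{j_0,2^{k_0}\}.$$
Iterate the second inequality in (13) over blocks of size $j_0$. Since $C_1^4\le j_0^{1/2}$, for $N=j_0^r$ we get
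$$\mathbb E\,q\Big(\frac1N\sum_{i\le N}\varepsilon_ix_i\Big)\le N^{-1/8}\max_iq(x_i)=(2C_1)^{-r}\max_iq(x_i). \tag{15}$$

Let $x$ be a convex combination of points with $q\le1$. Sample these points independently according to their weights, and let $z_r$ be the mean of the first $j_0^r$ samples.

The increment $z_{r+1}-z_r$ is the average of $j_0$ differences between a block mean and $z_r$. One of these is zero. Each of the others is an average of $j_0^r$ independent symmetric vectors with $q\le2C_1$. By (13) and (15),
$$\mathbb E\,q(z_{r+1}-z_r)\le2C_1^2(2C_1)^{-r}.$$
Repeated use of (13) with two terms then gives
$$\mathbb E\,q(z_r)\le C_1+\sum_{i\ge0}C_1^{i+2}\cdot2C_1^2(2C_1)^{-i}=C_1+4C_1^4.$$
Also $\mathbb E\,q(x-z_r)\to0$, because $q\le3\Lambda|\cdot|_*$ and the space is finite-dimensional. Hence $q(x)\le C_2$.

Let $\|\cdot\|$ be the Minkowski functional of the convex hull of $\{q\le1\}$. We have shown that $q/C_2\le\|\cdot\|\le q$. Property (b) follows at once, and (c) follows from (14).

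A vector supported on at most two points satisfies $|y|_1\le2|y|_H\le L|y|_*$, so it is its own head. Thus (12) gives (a) with $C_0=9C_2$. ∎

### E. Proof of Proposition 2

The group $SL_2(\mathbb Z)$ acts with finite vertex stabilizers on $T$, the tree dual to the Farey tessellation. Fix $o\in T$ and put $\ell(g)=d(o,go)$. Every set $\{g:\ell(g)\le r\}$ is finite.

*Step 1: parameters.* Fix $\epsilon\in(0,1)$. Take $R$ and $(\xi_u)$ from Lemma 1, and enlarge $R$ so that $\ell(g)\le R$ for all $(b,g)\in\Sigma$. Put
$$m_R=|\{g:\ell(g)\le R\}|,\qquad\Lambda=\sqrt{8m_R}.$$
Take $S$ and $\beta$ from Proposition 1 with $\delta=\epsilon$, and put $\alpha=(\beta/(6\Lambda))^2$.

For an integer $M$, define on $\mathbb Z^2$
$$\phi(b)=\frac1M\sum_{j=1}^M(1-2^{-j}|b_1|)_+(1-2^{-j}|b_2|)_+ .$$
Each summand is the normalized autocorrelation of a square, so $\phi$ is positive definite. Choose unit vectors $\eta_b$ in a Hilbert space with $\langle\eta_b,\eta_{b'}\rangle=\phi(b-b')$.

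The function $\phi$ vanishes for $|b|_\infty\ge2^M$. For $b\ne0$,
$$\big|M\phi(b)-(M-\log_2|b|_\infty)_+\big|\le5.$$
A fixed $g$ changes $\log_2|b|_\infty$ by a bounded amount. We can therefore choose $M$ so large that
$$\sup_b|\phi(gb)-\phi(b)|\le\alpha\quad\text{whenever }\ell(g)\le RS, \tag{16}$$
and that $\phi(b)\ge1-\epsilon^2$ for all $(b,g)\in\Sigma$. Note that $\Lambda$, $S$ and $\alpha$ were fixed before $M$.

Let $\mathcal D$ consist of all $(b,g)$ with $|b|_\infty\le2^M$ and $\ell(g)\le R$, together with their inverses. Then $\Sigma\subset\mathcal D$. Let $\mathcal F=\mathcal D^{3S}\setminus\{1\}$, where $\mathcal D^j$ is the set of products of $j$ elements of $\mathcal D$.

*Step 2: the Hilbert structures.* For $u,v\in V^\circ$, let $\Phi(u,v)$ be the sum of $\phi(b)$ over the translations $b$ that send $v$ to $u$. At most one term is nonzero. The matrix $\Phi$ is positive semidefinite with unit diagonal. Put
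$$|x|_H^2=\tfrac12\big(\langle\Phi x,x\rangle+|x|_2^2\big).$$

For $\gamma=(b,g)$, put $\Psi(\gamma)=\xi_{go}\otimes\eta_b$. Let $W\subset V^\circ$ with $|W|\le S$. Join $u,v\in W$ if $u\in\mathcal Dv$, and choose a root $w$ in each connected component $\mathcal C$. Each $v\in\mathcal C$ has a coordinate $\gamma_v=(b_v,g_v)\in\mathcal D^S$ with $\gamma_vv=w$. By the definition of $V^\circ$, this coordinate is unique even within $\mathcal D^{2S}$. Note that $\ell(g_v)\le RS$. Define
$$N_W(y)^2=\sum_{\mathcal C}\Big\|\sum_{v\in\mathcal C}y_v\Psi(\gamma_v)\Big\|^2.$$
Within a component, $v$ is sent to $u$ by
$$\gamma_u^{-1}\gamma_v=\big(g_u^{-1}(b_v-b_u),\,g_u^{-1}g_v\big), \tag{17}$$
and by no other element of $\mathcal D$.

*Step 3: condition (G1).* For a component $\mathcal C$ and a matrix $g$, let $y_{\mathcal C,g}$ be the sum of $y_v\eta_{b_v}$ over the $v\in\mathcal C$ with $g_v=g$. By (T1) and (T2),
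$$N_W(y)^2\le4m_R\sum_{\mathcal C,g}\|y_{\mathcal C,g}\|^2.$$

If $u$ and $v$ have the same pair $(\mathcal C,g)$, then (16) and (17) give $|\phi(b_u-b_v)-\Phi(u,v)|\le\alpha$. For all other $u,v\in W$, no translation in $\mathcal D$ sends $v$ to $u$, so $\Phi(u,v)=0$. Thus
$$N_W(y)^2\le4m_R\big(\langle\Phi y,y\rangle+\alpha|y|_1^2\big),$$
which implies (G1).

*Step 4: condition (G2).* Let $W\subset W'$ and $y\in\mathbb C^W$. Denote the coordinates in $W'$ by $\gamma'_v$.

Suppose that $u,v\in W$ lie in different components of $W$ but in one component of $W'$. Then $\gamma_u'^{-1}\gamma'_v\notin\mathcal D$. By (17), either the tree vectors are orthogonal or $\phi(g_u'^{-1}(b'_v-b'_u))=0$. Hence (16) gives $|\langle\Psi(\gamma'_u),\Psi(\gamma'_v)\rangle|\le4\alpha$.

On a component $\mathcal C$ of $W$ with root $w$, uniqueness gives $\gamma'_v=\gamma'_w\gamma_v$. Let $h_{\mathcal C}$ be the linear part of $\gamma'_w$. By (T3) and (16), the Gram matrices of the families $\Psi(\gamma'_v)$ and $(\pi_{h_{\mathcal C}}\otimes I)\Psi(\gamma_v)$, $v\in\mathcal C$, differ entrywise by at most $4\alpha$. Therefore
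$$\Big|N_{W'}(y)^2-\sum_{\mathcal C}\Big\|(\pi_{h_{\mathcal C}}\otimes I)\sum_{v\in\mathcal C}y_v\Psi(\gamma_v)\Big\|^2\Big|\le4\alpha|y|_1^2.$$
Apply (T3) to $h_{\mathcal C}$ and to its inverse. The sum over $\mathcal C$ then lies between $N_W(y)^2/9$ and $9N_W(y)^2$. Since $6\sqrt\alpha\le\beta$, this proves (G2).

*Step 5: the norm.* Give $\mathbb C^{V^\circ}$ the norm of Proposition 1, and let $e_v$ be the coordinate vectors. We have $N_{\{v\}}(e_v)\in[1/2,2]$. If $u\notin\mathcal Dv$, then $N_{\{u,v\}}(e_u-e_v)\ge1/2$. If $u=sv$, then for $(b,g)$ equal to $s$ or $s^{-1}$,
$$N_{\{u,v\}}(e_u-e_v)=\|\xi_o\otimes\eta_0-\xi_{go}\otimes\eta_b\|\le(\ell(g)+3)\,\epsilon.$$
Finally, $|\bar e|_1=1$ and $|\bar e|_H^2\le4^{M+1}/|V^\circ|$.

Properties (a) and (b) now give (i)–(iv), after dividing the vectors by 27 and rescaling $\epsilon$ by a constant depending on $\Sigma$.

*Step 6: one space.* Let $X$ be the $\ell_4$-sum of these finite-dimensional spaces, over $\epsilon=1/2,1/3,\dots$ and over the countably many finite $\Gamma$-sets. Inequality (c) passes to $X$.

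Suppose that $X$ is not superreflexive. Take the vectors of (F3), with $N=2^{k_0}$, as the ordered terminal values of a dyadic martingale. Each difference is half the difference of the averages over two adjacent blocks, so it has norm at least $1/4$. Then (c) gives $k_0/256\le k_0/512$, which is false.

Thus $X$ is superreflexive. Renorming it by (F2) changes only the constants. ∎

### F. Proof of Theorem 3

A nontrivial $(b,g)\in\Gamma$ fixes $v\in V_n$ exactly when $(g-I)v=-b$ modulo $n$. For a fixed element this equation has $O(n)$ solutions. So, for fixed $\epsilon$, Proposition 2 gives $|V_n^\circ|=(1-o(1))n^2$ and $\|\bar e\|\to0$.

Let $\epsilon=\epsilon_n$ tend to zero so slowly that both statements remain true. Set $f_n(v)=(e_v-\bar e)/2$ on $V_n^\circ$ and $f_n=0$ elsewhere. This function has mean zero and norm at most one. Properties (i) and (ii) give (4) with $c=c_0/4$.

For fixed $K$, stationarity shows that $v_1,\dots,v_K$ all lie in $V_n^\circ$ with probability $1-o(1)$. On this event, the average of the $f_n(v_k)$ is within $K\epsilon_n$ of $f_n(v_1)$. The norm of $f_n(v_1)$ is at least $c_0/2-o(1)$. This proves (5). ∎

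### G. Proof of Theorem 4

*The embedding.* Every nontrivial element of $\Gamma$ acts without fixed points on $G_n$ for large $n$. Apply Proposition 2 with $\epsilon=4^{-j}$, for $j\ge1$. For all but finitely many $n$, it gives $4^{-j}$-Lipschitz maps $F_{j,n}:G_n\to X$. There is $r_j$ such that these maps separate by $c_0$ all points at distance at least $r_j$.

For the remaining $n$, put $F_{j,n}=0$ and enlarge $r_j$ beyond the diameters of those graphs. Then
$$F_n(x)=\big(2^j(F_{j,n}(x)-F_{j,n}(1))\big)_{j\ge1}$$
is a 1-Lipschitz map into the uniformly convex space $\ell_2(X)$. It separates by $c_02^j$ all points at distance at least $r_j$. So the maps $F_n$ form a coarse embedding.

*No embedding into a UMD space.* Let $X'$ be a UMD space and let $F:G_n\to X'$ be 1-Lipschitz. Regard $F(v,h)$ as a function of $v\in V_n$ with values in $L_2(SL_2(\mathbb Z/n\mathbb Z);X')$. Let $\rho$ act on this space by left translation. Theorem 1, applied after subtracting the mean over $v$, gives
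$$\mathbb E_{v,v',h}\|F(v,h)-F(v',h)\|^2\le C_\Sigma\,\hbar(X')^{14}.$$
The degrees are bounded, so the distance between $(v,h)$ and $(v',h)$ tends to infinity in probability. No coarse embedding can exist.

*The proper action.* The group $\Gamma$ acts isometrically by left translation on each space $L_2(G_n;\ell_2(X))$. It therefore acts on their ultraproduct along a free ultrafilter, which is uniformly convex. The formula $b(\gamma)=(\gamma F_n-F_n)_n$ defines a cocycle for this action.

For large $n$, the element $\gamma^{-1}$ moves every vertex of $G_n$ by exactly the word length $|\gamma|$. Hence $\omega(|\gamma|)\le\|b(\gamma)\|\le|\gamma|$, and the associated affine action is proper. ∎
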